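\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\title{Variable Metric Stochastic Approximation without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the variable metric convergence theorem of Sunehag, Trumpf, Vishwanathan and Schraudolph to non-smooth objectives, including convex and semialgebraic ones, and determine exactly how fast the metric may then vary. Its increments must tend to zero on average, and they may do so arbitrarily slowly. We also prove matching upper and lower bounds on the rate of convergence, and apply the theory to quasi-Newton and adaptive methods.
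\end{abstract}

\section{Introduction}

We first recall the online setting and the part that the metric plays in it.

\subsection{Online Optimization}
An online method seeks a minimum of an objective $C(w)=\EE_z C(w,z)$, $w\in\RR^n$, while seeing one sample $z_t$ at a time. Many losses in common use are not differentiable. The sample then supplies a noisy subgradient $Y_t$ of $C$ at the current parameter $w_t$.

\subsection{Stochastic Subgradient Descent}
Descent with respect to a time-varying metric takes the form
\begin{equation}\label{eq:update}
w_{t+1}=w_t-a_tB_tY_t,
\end{equation}
with gains $a_t>0$ and symmetric positive definite scaling matrices $B_t$. \citet{Sun09} proved almost sure convergence of \eqref{eq:update} when $C$ has a bounded Hessian and the eigenvalues of $B_t$ stay between two positive constants. They need no relation between consecutive matrices.

At a kink of $C$ some relation is needed. The iterates jump back and forth across the kink, and progress depends on the subgradients from the two sides partly cancelling. A metric that changes in step with the jumps can spoil this cancellation and push the iterates uphill along the kink.

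\subsection{Outline and Summary}
We determine how much the metric may vary when smoothness is dropped. For non-increasing gains the answer is
\begin{equation}\label{eq:intro}
\sum_{s\in W_t}a_s\|B_{s+1}-B_s\|\to0,
\end{equation}
where the \emph{window} $W_t$ is the shortest interval of integers that starts at $t$ and satisfies $\sum_{s\in W_t}a_s\ge1$. In particular, $\|B_{t+1}-B_t\|\to0$ is enough. The earlier non-smooth theories for \eqref{eq:update} that we know of require increments that are summable or of order $a_t$. For $a_t=1/t$ they allow a total variation of $O(1)$ between times $t$ and $2t$, whereas \eqref{eq:intro} allows $o(t)$.

Section \ref{sec:examples} describes the objectives and metrics that we have in mind. Section \ref{sec:theory} reviews earlier work and contains the results: sufficiency of \eqref{eq:intro} (Theorem \ref{thm:main}), its necessity (Theorem \ref{thm:sharp}), and the optimal rate (Theorems \ref{thm:rate} and \ref{thm:lower}). Sections \ref{sec:qn} and \ref{sec:adaptive} treat quasi-Newton and adaptive methods, and Section \ref{sec:conclusion} concludes.

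\section{Examples}\label{sec:examples}
The following settings motivate our assumptions.

\subsection{Non-Smooth Risk Minimization}
Support vector machines, quantile regression and least absolute deviations minimize
\begin{equation}\label{eq:risk}
C(w)=\frac c2\|w\|^2+\EE\, l(w^Tx,y),\qquad c\ge0,
\end{equation}
where $l$ is convex and Lipschitz in its first argument but has a kink. On a finite data set the kinks are inherited by $C$.

\subsection{Networks with Non-Smooth Units}
The loss of a network with rectified linear units is neither smooth nor convex. It is, however, \emph{definable} in an o-minimal structure \citep{Dri98}; semialgebraic functions are the basic example.

To describe the output of backpropagation, call a set-valued map $D$ on $\RR^n$ a \emph{field} if it is locally bounded, has a closed graph, and its values are non-empty convex subsets of $\RR^n$. A point $w$ is \emph{critical} if $0\in D(w)$. Following \citet{BolPau21}, $D$ is \emph{conservative} for a locally Lipschitz function $C$ if, along every absolutely continuous curve $\gamma$ and for almost every $s$,
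\begin{equation}\label{eq:chain}
\tfrac{d}{ds}C(\gamma(s))=g^T\gamma'(s)\quad\text{for all } g\in D(\gamma(s)).
\end{equation}
The Clarke subdifferential $\partial C$ of a locally Lipschitz definable function is a definable conservative field \citep{Dav20}. Backpropagation also returns elements of such a field, and $C$ takes only finitely many values at the critical points of any such field \citep{BolPau21}.

\subsection{Metrics Estimated Online}
Scaling matrices are often formed from running averages of curvature estimates or squared gradients. If the newest term has weight $\gamma_t$, the metric moves by $O(\gamma_t)$ per step. An average that adapts faster than the parameters move has $\gamma_t\gg a_t$. This is the regime that we study.

\section{Non-Smooth Stochastic Approximation Theory}\label{sec:theory}

For objectives with a Lipschitz gradient, the theory of \citet{Sun09} has been developed in several directions. \citet{MokRib14,MokRib15} proved eigenvalue bounds for stochastic quasi-Newton methods, and \citet{LelPor20} and \citet{GodTar23} allowed the bounds to deteriorate with time.

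For non-smooth objectives and a fixed metric, \citet{Dav20} and \citet{BolPau21} showed that bounded runs accumulate only at critical points. They used the differential inclusion method \citep{BHS05}; see \citet{ChzSch26} for rates on semialgebraic functions. Varying metrics have been handled in two ways. The first assumes that the metrics are monotone up to summable errors \citep{ComVu13,Bon14,Ala21}. Under uniform eigenvalue bounds this forces $\sum_t\|B_{t+1}-B_t\|<\infty$. The second, which is closest to our work, makes the metric part of the limiting differential inclusion \citep{Xia24,DinToh24}. The metric must then move on the time scale of the gains. \citet{Din23} allow arbitrary bounded diagonal scalings, but in a different update that asymptotically follows unscaled descent.

We go beyond these results in three ways: a) we prove convergence under \eqref{eq:intro}; b) we show that no weaker bound on the increments suffices; c) we find the exact effect of increments of order $t^{-\beta}$ on the worst-case rate.

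\subsection{The Smooth Case}
Throughout, $(\cF_t)$ is a filtration and $\EE_t$ is expectation given $\cF_t$. The gains are deterministic, $w_t$ and $B_t$ are $\cF_t$-measurable, and $Y_t$ is $\cF_{t+1}$-measurable. The theorem that we extend is the following.

\begin{theorem}[\citealp{Sun09}]\label{thm:old}
Let $C$ be twice differentiable, with bounded Hessian and a unique minimizer $w^*$. Suppose that $\|\nabla C\|$ is bounded away from zero on $\{C>C(w^*)+\delta\}$ for each $\delta>0$. Let $\EE_tY_t=\nabla C(w_t)$ and $\EE_t\|Y_t\|^2\le c\,(1+C(w_t)-C(w^*))$. If $mI\preceq B_t\preceq MI$ with $m>0$, $\sum a_t=\infty$ and $\sum a_t^2<\infty$, then $w_t\to w^*$ almost surely.
\end{theorem}

Its proof combines a Taylor expansion with the theorem of \citet{RobSie71}. We will need this special case of the latter: if $U_t\ge0$ is adapted and $\EE_tU_{t+1}\le U_t+c_t(1+U_t)$ with summable constants $c_t\ge0$, then $U_t$ converges almost surely to a finite limit.

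\subsection{A Substitute for the Taylor Expansion}
We ask that subgradients collected in a thin tube around a segment predict the change of $C$ along that segment. Write $D_\rho(w)=\bigcup_{\|u-w\|\le\rho}D(u)$.

\begin{definition}
A locally Lipschitz function $C$ and a field $D$ form a \emph{tube pair} if for every closed ball $Q$ and every $\eta>0$ there is a $K<\infty$ such that
\begin{equation}\label{eq:tube}
C(y)-C(x)\le\int_0^1\min_{g\in D_\rho(x+s(y-x))}g^T(y-x)\,ds+\eta\|y-x\|+K\rho
\end{equation}
for all $x,y\in Q$ and $0\le\rho\le1$.
\end{definition}

The integrand is bounded and lower semicontinuous. Since $K$ does not depend on the segment, \eqref{eq:tube} is informative at arbitrarily small scales.

\begin{lemma}\label{lem:tube}
The following are tube pairs.
\begin{enumerate}
\item[(i)] A continuously differentiable function and its gradient.
\item[(ii)] A finite convex function and its subdifferential.
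\item[(iii)] A definable function and a definable conservative field for it. More generally, let $C(w,z)$ and $D(w,z)$ be jointly definable, with $D(\cdot,z)$ conservative for $C(\cdot,z)$. Let $z$ have any distribution for which $C(0,z)$ is integrable and $D(\cdot,z)$ has an integrable bound on each ball. Then $\EE_zC(\cdot,z)$ and $\EE_zD(\cdot,z)$ form a tube pair.
\item[(iv)] Any finite linear combination of tube pairs.
\end{enumerate}
\end{lemma}

Here $\EE_zD(w,z)$ is the compact convex set with support function $v\mapsto\EE_z\max_{g\in D(w,z)}g^Tv$. Its graph is closed by Fatou's lemma.

\begin{proof}
Put $v=y-x$.

(i) Let $\omega$ be the modulus of continuity of $\nabla C$ on the $1$-neighborhood of $Q$. The integral is at least $C(y)-C(x)-\omega(\rho)\|v\|$, and $\omega(\rho)\le\eta+K'\rho$ for some $K'$. Take $K=K'\operatorname{diam}Q$.

(ii) Let $G$ be a Lipschitz constant on a sufficiently large ball, let $\phi(s)=C(x+sv)$, and choose $\theta\in(0,1]$ with $G\theta\le\eta$. If $g\in\partial C(u)$ and $\|u-x-sv\|\le\rho$, then
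\[
\theta\, g^Tv\ge C(u)-C(u-\theta v)\ge\phi(s)-\phi(s-\theta)-2G\rho .
\]
Moreover,
\[
\frac1\theta\int_0^1\big(\phi(s)-\phi(s-\theta)\big)ds=\frac1\theta\int_{1-\theta}^1\phi-\frac1\theta\int_{-\theta}^0\phi\ \ge\ \phi(1)-\phi(0)-G\theta\|v\|.
\]
So \eqref{eq:tube} holds with $K=2G/\theta$.

(iii) We use two standard facts \citep{Dri98}. A definable family of non-empty sets has a definable selection. For a definable family of functions on $[0,1]$ there is a number $k$ such that, for each member, $[0,1]$ can be cut into at most $k$ intervals on whose interiors the member is $C^1$ and monotone.

Let $G(z)$ be an integrable bound for $D(\cdot,z)$ on the $1$-neighborhood of $Q$. By \eqref{eq:chain} it is also a Lipschitz constant for $C(\cdot,z)$ there. Choose, definably in $(z,x,y,\rho,s)$, a vector $u(s)$ with $\|u(s)\|\le\rho$ and a vector $g(s)\in D(x+sv+u(s),z)$ that attains the minimum in \eqref{eq:tube} for $D(\cdot,z)$. Cut $[0,1]$ into at most $k$ intervals on whose interiors all coordinates of $u$ are $C^1$ and monotone. Here $k$ does not depend on $(z,x,y,\rho)$.

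On such an interval $(s_0,s_1)$ we have $\int\|u'\|\le2n\rho$. The chain rule \eqref{eq:chain} along $x+sv+u(s)$ gives
\[
\int_{s_0}^{s_1}g^Tv=\int_{s_0}^{s_1}g^T(v+u')-\int_{s_0}^{s_1}g^Tu'\ \ge\ C(x+s_1v,z)-C(x+s_0v,z)-2(n+1)G(z)\rho .
\]
Summing over the intervals proves \eqref{eq:tube} for each $z$, with $\eta=0$ and $K=2(n+1)kG(z)$. Now take expectations, using that the minimum of an expectation is at least the expectation of the minimum.

(iv) Non-negative multiples are immediate. Exchanging $x$ and $y$ gives \eqref{eq:tube} for $(-C,-D)$. For sums use $(D+D')_\rho\subseteq D_\rho+D'_\rho$.
\end{proof}

Thus weakly convex functions and differences of convex functions are covered. Part (iii) is related to a result of \citet{Sch24}, by which conservativity passes to limits of definable families.

\subsection{Convergence for Slowly Varying Scaling Matrices}
To allow gains that are not monotone, put $\bar a_t=\sup_{s\ge t}a_s$.

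\begin{theorem}\label{thm:main}
Let $w_t$ follow \eqref{eq:update} with symmetric $B_t$, and assume:
\begin{description}
\setlength{\itemsep}{0pt}
\item[N.1] $g_t:=\EE_tY_t\in D(w_t)$ for all $t$;
\item[N.2] $(C,D)$ is a tube pair;
\item[N.3] the set of critical values $\{C(w):0\in D(w)\}$ has empty interior;
\item[N.4] $\EE_t\|Y_t\|^2\le F(\|w_t\|)$ for some finite non-decreasing function $F$;
\item[N.5] $mI\preceq B_t\preceq MI$ with $0<m\le M<\infty$;
\item[N.6] $\sum_ta_t=\infty$ and $\sum_ta_t^2<\infty$;
\item[N.7] either (a) $D$ is single-valued, or (b) $\sum_{s\in W_t}\bar a_s\|B_{s+1}-B_s\|\to0$ almost surely.
\end{description}
Then, on almost every bounded run, $C(w_t)$ converges and all limit points of $w_t$ are critical. In particular, $w_t\to w^*$ on these runs if $w^*$ is the only critical point.
\end{theorem}

Boundedness is treated in Section \ref{sec:bounded}, where we also recover Theorem \ref{thm:old}. Condition N.7(b) is an averaged form of what is called diminishing adaptation in Markov chain Monte Carlo \citep{RobRos07}.

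The metric may oscillate many times within a window, so we work on stretches of a bounded number of steps. There the metric is nearly constant, and \eqref{eq:tube} gives descent wherever the path is nearly straight. An orthogonality argument shows that it is nearly straight at most scales. This last idea comes from quantitative differentiation \citep{Dor85,Jon90}.

\paragraph{Blocks.}
For an interval $I$ of integers let $A_I=\sum_{t\in I}a_t$ be its \emph{mass}, and let $h_I=\bar a_{\min I}$. Cut the positive integers into consecutive \emph{cells}: the cell starting at $t$ is the shortest interval of mass at least $\bar a_t$. Its mass is at most $2\bar a_t$. For non-increasing gains the cells are single indices.

Let $\cP_L$ be the partition into consecutive \emph{blocks} of $L$ cells each, so that $h_I\le A_I\le2Lh_I$ for $I\in\cP_L$. Call $I$ \emph{balanced} if $\bar a_{\max I}\ge h_I/2$. Every cell of a balanced block has mass in $[h_I/2,2h_I]$. Across an unbalanced block $\bar a$ drops by a factor of at least two, so the unbalanced blocks of $\cP_L$ have finite total mass.

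Let $\cP_L(t)$ consist of the blocks of $\cP_L$ that meet $W_t$. As $t\to\infty$ their total mass tends to $1$, and the mass of the unbalanced ones tends to $0$. Since $h_I\le2A_I/L$ for balanced $I$,
\begin{equation}\label{eq:mesh}
\limsup_{t\to\infty}\sum_{I\in\cP_L(t)}h_I\ \le\ \limsup_{t\to\infty}\sum_{I\in\cP_L(t)}\sqrt{h_IA_I}\ \le\ \sqrt{2/L}.
\end{equation}

For a sequence of vectors $e=(e_t)$ define
\[
Z_I(e)=\max_{u\in I}\Big\|\sum_{t\in I,\,t\le u}a_te_t\Big\|,\qquad
\zeta_L(e)=\limsup_{t\to\infty}\sum_{I\in\cP_L(t)}Z_I(e).
\]
Call $e$ \emph{negligible} if $\zeta_L(e)\to0$ as $L\to\infty$. Sums of negligible sequences are negligible. Because $Z_{W_t}(e)\le2\sum_{I\in\cP_L(t)}Z_I(e)$ for every $L$, a negligible sequence satisfies
\begin{equation}\label{eq:window}
Z_{W_t}(e)\to0.
\end{equation}

\begin{lemma}\label{lem:noise}
Assume N.6. Let $e_t$ be $\cF_{t+1}$-measurable, with $\EE_te_t=0$ and $\EE_t\|e_t\|^2\le c^2$. Then $e$ is almost surely negligible.
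\end{lemma}
\begin{proof}
Fix $L$. For $I\in\cP_L$, Doob's inequality gives
\[
\EE_{\min I}Z_I(e)^2\le4c^2\sum_{t\in I}a_t^2\le4c^2h_IA_I .
\]
The martingale differences $X_I=Z_I(e)-\EE_{\min I}Z_I(e)$ therefore have summable variances, and $\sum_IX_I$ converges almost surely. Also $\EE_{\min I}Z_I(e)\le2c\sqrt{h_IA_I}$. By \eqref{eq:mesh}, $\zeta_L(e)\le2c\sqrt{2/L}$.
\end{proof}

The next lemma is deterministic. For $r>0$ put $d_r(w)=\operatorname{dist}(0,\conv D_r(w))$ and
\[
\Delta_I=C(w_{\max I+1})-C(w_{\min I})+m\sum_{t\in I}a_td_r(w_t)^2 .
\]
Note that $\Delta_I$ is additive over adjacent intervals.

\begin{lemma}\label{lem:descent}
Let $w_{t+1}=w_t-a_t(B_tg_t+e_t)$ be a bounded sequence with $g_t\in D(w_t)$ and $e$ negligible. Assume N.2 and N.5--N.7. Then, for every $r>0$,
\begin{equation}\label{eq:descent}
\limsup_{t\to\infty}\ \max\{\Delta_S: S\text{ an initial segment of }W_t\}\le0.
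\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ be a closed ball containing the $1$-neighborhood of the iterates. Let $G\ge1$ bound both $D$ and the Lipschitz constant of $C$ on $Q$. Put $v_t=B_tg_t$ and $V=MG$, so that $\|v_t\|\le V$. Write $g_I$, $v_I$, $B_I$ for averages over $I$ with weights $a_t/A_I$, and let
\[
\Omega_I=\max_{s,t\in I}\|B_s-B_t\|\cdot\max_{s,t\in I}\|g_s-g_t\|.
\]
Fix $\eta>0$ and the constant $K$ of \eqref{eq:tube}. Fix an integer $N\ge2$, and put $J=N^2$ and $L=N^J$.

We use blocks from $\cP_{N^j}$, $0\le j\le J$. Along these partitions $A_I\to0$, and $Z_I(e)\to0$ by \eqref{eq:window}. Hence the diameter of $\{w_t:t\in I\}$ also tends to zero. All blocks below are taken sufficiently late.

\emph{Step 1: one block.} Let $x=w_{\min I}$ and $y=x-A_Iv_I$. Then $y\in Q$ and $\|w_{\max I+1}-y\|\le Z_I(e)$. Put
\[
R_I=Z_I(v-v_I)+Vh_I,\qquad\rho=R_I+Z_I(e)\le1 .
\]
Divide $[0,1]$ into consecutive intervals of lengths $a_t/A_I$, $t\in I$. If $s$ lies in the interval belonging to $t$, then $\|w_t-x-s(y-x)\|\le\rho$, so $g_t\in D_\rho(x+s(y-x))$. The integral in \eqref{eq:tube} is thus at most $-A_Ig_I^Tv_I$. From
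\[
v_I=B_Ig_I+\frac1{A_I}\sum_{t\in I}a_t(B_t-B_I)(g_t-g_I)
\]
we obtain $g_I^Tv_I\ge m\|g_I\|^2-G\Omega_I$. The iterates in $I$ lie within distance $r$ of each other, so $\|g_I\|\ge d_r(w_t)$ for every $t\in I$. Altogether,
\begin{equation}\label{eq:one}
\Delta_I\le\eta VA_I+KR_I+(K+G)Z_I(e)+GA_I\Omega_I .
\end{equation}

\emph{Step 2: averaging over scales.} Let $P\in\cP_L$ be balanced, and let $\Pi_j$ be its partition into blocks of $\cP_{N^j}$. Define $v^j_t=v_I$ for $t\in I\in\Pi_j$. For the inner product with weights $a_t$, the sequences $v^0,\dots,v^J$ are the orthogonal projections of $v$ onto a decreasing family of subspaces. Therefore
\[
\sum_{j=1}^J\sum_{t\in P}a_t\|v^{j-1}_t-v^j_t\|^2\le V^2A_P,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:scales}
\frac1J\sum_{j=1}^J\sum_{t\in P}a_t\|v^{j-1}_t-v^j_t\|\le\frac{VA_P}{N}.
\end{equation}

Let $I\in\Pi_j$ with $j\ge1$. Since $P$ is balanced, $h_I\le2A_I/N$, and each block of $\Pi_{j-1}$ inside $I$ has mass at most $4A_I/N$. An initial segment of $I$ consists of some of these blocks and a part of one more. Hence
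\[
R_I\le\sum_{t\in I}a_t\|v^{j-1}_t-v^j_t\|+\frac{8VA_I}{N}+\frac{2VA_I}{N}.
\]
For each $j$ we have $\Delta_P=\sum_{I\in\Pi_j}\Delta_I$. Insert \eqref{eq:one}, average over $j=1,\dots,J$, and use \eqref{eq:scales}:
\begin{equation}\label{eq:two}
\Delta_P\le\Big(\eta+\frac{11K}N\Big)VA_P+\frac{K+G}J\sum_{j=1}^J\sum_{I\in\Pi_j}Z_I(e)+GA_P\Omega_P .
\end{equation}

\emph{Step 3: one window.} The sum of $A_P\Omega_P$ over the balanced blocks $P\in\cP_L$ contained in $W_t$ tends to zero. Under N.7(a) this holds because $D$ is then continuous, hence uniformly continuous on $Q$, so that $\Omega_P\to0$. Under N.7(b) it holds because $A_P\le4L\bar a_s$ for all $s\in P$, so that
\[
A_P\Omega_P\le8LG\sum_{s\in P}\bar a_s\|B_{s+1}-B_s\|.
\]

Let $S$ be an initial segment of $W_t$. Apply \eqref{eq:two} to the balanced blocks contained in $S$. The other blocks $P\in\cP_L$ that meet $S$ have total mass $o(1)$, uniformly in $S$. For them the Lipschitz bound gives $\Delta_{S\cap P}\le(GV+mG^2)A_P+2GZ_P(e)$. The left side of \eqref{eq:descent} is therefore at most
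\[
\Big(\eta+\frac{11K}N\Big)V+(K+3G)\sup_{L'\ge N}\zeta_{L'}(e).
\]
Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

The passage from descent to convergence follows the usual pattern \citep{BHS05,Dav20}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $e_t=B_t(Y_t-g_t)$. Lemma \ref{lem:noise} applies to $e_t\ind\{\|w_t\|\le R\}$ for each integer $R$. So $e$ is negligible on almost every bounded run. Fix such a run; the rest of the proof is deterministic. Take $Q$ and $V$ as in Lemma \ref{lem:descent}. By \eqref{eq:window}, $w_{t+1}-w_t\to0$.

If a compact set contains no critical point, then $d_r\ge r$ on it for some $r>0$. Otherwise it would contain a convergent sequence $u_k\to u$ with $d_{r_k}(u_k)<r_k\to0$. Since $D$ is a field, every convex neighborhood of $D(u)$ contains $\conv D_{r_k}(u_k)$ for large $k$. This would give $0\in D(u)$.

Suppose that $C(w_t)$ does not converge. The values of $C$ at critical points in $Q$ form a compact set with empty interior. So there are numbers $\liminf C(w_t)<c_1<c_2<\limsup C(w_t)$ such that $\{w\in Q:c_1\le C(w)\le c_2\}$ contains no critical point. Choose $r$ for this set. There are arbitrarily late intervals $I$ with
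\[
C(w_{\min I-1})<c_1,\qquad C(w_t)\in[c_1,c_2]\ \text{ for }t\in I,\qquad C(w_{\max I+1})>c_2 .
\]
Across such an interval $C$ rises by at least $c_2-c_1-o(1)$. Cut $I$ into consecutive windows followed by an initial segment of a window. By \eqref{eq:descent}, each full window lowers $C$ by at least $mr^2-o(1)>0$, and the last piece raises it by at most $o(1)$. This is a contradiction, so $C(w_t)$ converges.

Suppose that a limit point $\bar w$ is not critical. Choose $\delta\in(0,1]$ so that the closed ball of radius $2V\delta$ around $\bar w$ contains no critical point, and choose $r$ for this ball. Let $t\to\infty$ along a subsequence with $w_t\to\bar w$, and let $S$ be the shortest initial segment of $W_t$ of mass at least $\delta$. For $s\in S$ we have $\|w_s-w_t\|\le V\delta+Z_{W_t}(e)$, so these iterates eventually lie in the ball. By \eqref{eq:descent}, $C$ falls by at least $mr^2\delta-o(1)$ across $S$. This contradicts the convergence of $C(w_t)$.
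\end{proof}

\begin{remark}
If $\|Y_t\|^2\le F(\|w_t\|)$, then $\sum a_t^2<\infty$ can be replaced by $a_t\log t\to0$, as for a fixed metric \citep{Ben99}. Only Lemma \ref{lem:noise} used square summability. When $\|e_t\|\le c$ we have $|X_I|\le cA_I$. Consider consecutive blocks that start at $I_0$ and have total mass at most $2$. By the maximal Azuma--Hoeffding inequality, some partial sum of their $X_I$ exceeds $\delta>0$ with probability at most $\exp(-\delta^2/(8c^2Lh_{I_0}))$. This is summable over $I_0$, so the Borel--Cantelli lemma gives the same bound on $\zeta_L(e)$.
\end{remark}

\subsection{Boundedness of the Iterates}\label{sec:bounded}

\begin{proposition}\label{prop:bounded}
Assume N.1, N.5 and N.6. The iterates are almost surely bounded in each of the following cases.
\begin{enumerate}
\item[(i)] There are a coercive function $\Phi\ge0$ with Lipschitz gradient and a constant $c$ such that $\EE_t\|Y_t\|^2\le c(1+\Phi(w_t))$ for all $t$, and $\nabla\Phi(w_t)^TB_tg_t\ge0$ whenever $\Phi(w_t)\ge c$.
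\item[(ii)] $C$ is convex, Lipschitz and coercive, $D=\partial C$, $\EE_t\|Y_t\|^2\le c$, and N.7(b) holds.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\chi$ be a smooth convex function that vanishes on $(-\infty,c]$ and has slope $1$ on $[c+1,\infty)$. Then $\chi\circ\Phi$ has a Lipschitz gradient, because $\chi''\circ\Phi$ has compact support. For $U_t=\chi(\Phi(w_t))$ the first-order term in the expansion of $\EE_tU_{t+1}$ is non-positive, so $\EE_tU_{t+1}\le U_t+c'a_t^2(1+U_t)$. By the Robbins--Siegmund theorem $U_t$ is bounded, and hence so is $w_t$.

(ii) Under N.7(b), Lemma \ref{lem:descent} used boundedness only to obtain $G$ and $K$. Here both are valid on all of $\RR^n$, by the proof of Lemma \ref{lem:tube}(ii). Lemma \ref{lem:noise} applies directly to $e_t=B_t(Y_t-g_t)$. So \eqref{eq:descent} holds and $w_{t+1}-w_t\to0$ almost surely.

Let $w^*$ be a minimizer. For $g\in D_1(w)$, convexity gives $g^T(w-w^*)\ge C(w)-C(w^*)-2G$. A coercive convex function grows at least linearly, so $d_1$ is bounded away from zero on some set $\{C\ge c_0\}$. By \eqref{eq:descent}, a late window spent in this set does not raise $C$, and a late initial segment of a window raises it by at most $1$. Hence $C(w_t)$ is bounded above.
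\end{proof}

Consider the risk \eqref{eq:risk} with $\EE\|x\|^2<\infty$. If $c>0$, then $g_t-cw_t$ is bounded and (i) holds with $\Phi(w)=\|w\|^2$. If $c=0$ and the minimizer is unique, then (ii) applies. In both cases N.5, N.6 and N.7(b) give $w_t\to w^*$ almost surely.

\begin{remark}
Theorem \ref{thm:old} is a special case. Its hypotheses give N.1--N.6 and N.7(a), with $w^*$ as the only critical point. Case (i) applies with $\Phi=C-C(w^*)$ once we know that $\Phi$ is coercive.

To see this, choose $\delta>0$ with $\Phi>2\delta$ on the unit sphere around $w^*$, and $\gamma>0$ with $\|\nabla C\|\ge\gamma$ on $\{\Phi>\delta\}$. The gradient flow from $w$ enters $\{\Phi<2\delta\}$ after a path of length at most $\Phi(w)/\gamma$, and cannot cross the sphere afterwards. The points whose flow ends inside the sphere and those whose flow ends outside form two disjoint open sets that cover $\RR^n$. The first contains $w^*$, so the second is empty. Thus $\|w-w^*\|\le1+\Phi(w)/\gamma$.
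\end{remark}

\subsection{Sharpness of the Conditions}\label{sec:sharp}
One family of planar problems gives both the necessity of \eqref{eq:intro} and the lower bound on the rate. For $0<\kappa\le1$ and $w=(x,y)$ let
\[
C_\kappa(w)=\kappa|x|+\tfrac12\|w\|^2 .
\]
Let $\sigma_t\in\{-1,1\}$ be the sign of $x_t$, with $\sigma_t=1$ at zero, and let the $\xi_t$ be independent standard normal variables. Given numbers $\epsilon_t\in[0,1]$, start from $w_1=0$, $b_1=0$ and use
\begin{equation}\label{eq:example}
Y_t=\begin{pmatrix}\kappa\sigma_t+x_t+\xi_t\\ y_t\end{pmatrix},\qquad
B_t=\begin{pmatrix}1&-b_t/2\\-b_t/2&1\end{pmatrix},\qquad
b_{t+1}=(1-\epsilon_t)b_t+\epsilon_t\sigma_{t+1}.
\end{equation}
Then $|b_t|\le1$ and $\|B_{t+1}-B_t\|\le\epsilon_t$. Conditions N.1--N.5 hold with $D=\partial C_\kappa$, $m=1/2$ and $M=3/2$, and the only critical point is $0$. Under N.6 the iterates are almost surely bounded, by Proposition \ref{prop:bounded}(i) with $\Phi=\|w\|^2$.

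With $p_t=x_t-b_ty_t/2$ the update reads
\begin{equation}\label{eq:xy}
x_{t+1}=x_t-a_t(\kappa\sigma_t+p_t+\xi_t),\qquad
y_{t+1}=y_t+a_t\big(\tfrac12b_t(\kappa\sigma_t+x_t+\xi_t)-y_t\big).
\end{equation}
It follows that $u_t=y_t+b_tx_t/2$ satisfies
\begin{equation}\label{eq:pump}
u_{t+1}-u_t=\tfrac12\Gamma_t-a_t\big(1-\tfrac14b_t^2\big)y_t,\qquad
\Gamma_t:=(b_{t+1}-b_t)x_{t+1}=\epsilon_t|x_{t+1}|(1-b_t\sigma_{t+1})\ge0 .
\end{equation}
So every change of the metric pushes $u_t$ in the same direction.

\begin{theorem}\label{thm:sharp}
Let $a_t$ be non-increasing and satisfy N.6, and let $\epsilon_t\in[0,1]$ be given numbers. The conclusion of Theorem \ref{thm:main} holds for all problems satisfying N.1--N.5 and $\|B_{t+1}-B_t\|\le\epsilon_t$ if and only if
\begin{equation}\label{eq:iff}
\sum_{s\in W_t}a_s\epsilon_s\to0 .
\end{equation}
If \eqref{eq:iff} fails, then the process \eqref{eq:example} with $\kappa=1$ converges to the minimizer with probability zero.
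\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm:main}. For necessity, suppose that the event $\{w_t\to0\}$ has positive probability; we derive \eqref{eq:iff}. All limits below hold almost surely on this event. On it, $|p_t|\le1/2$ eventually, and \eqref{eq:pump} gives $\sum_{s\in W_t}\Gamma_s\to0$. Fix an integer $R\ge1$.

Let $\chi_t$ be the indicator of $\{|x_{t+1}|\ge a_t,\ b_tx_{t+1}\le0\}$, so that $\Gamma_t\ge a_t\epsilon_t\chi_t$. If $|x_t|\le Ra_t$ and $|p_t|\le1/2$, then \eqref{eq:xy} shows that $\EE_t\chi_t\ge\PP(\xi_1\ge R+3)>0$. The series $\sum a_t\epsilon_t(\chi_t-\EE_t\chi_t)$ converges almost surely by N.6. Hence
\begin{equation}\label{eq:near}
\sum_{s\in W_t}a_s\epsilon_s\ind\{|x_s|\le Ra_s\}\to0 .
\end{equation}

Next let $\psi_t(x)=(x^2+R^2a_t^2)^{1/2}$. We have $\psi_{t+1}\le\psi_t$, $|\psi_t'|\le1$ and $\psi_t''\le1/(Ra_t)$. Also $|\psi_t'(x)|\ge2^{-1/2}$ for $|x|>Ra_t$. When $|p_t|\le1/2$, Taylor's formula therefore gives
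\[
\EE_t\psi_t(x_{t+1})\le\psi_t(x_t)-\frac{a_t}3\ind\{|x_t|>Ra_t\}+\frac{2a_t}R .
\]
The differences $\psi_t(x_{t+1})-\EE_t\psi_t(x_{t+1})$ have conditional variance at most $a_t^2$, so their series converges almost surely. Since $\psi_t(x_t)\to0$, summing over a window yields
\[
\limsup_{t\to\infty}\sum_{s\in W_t}a_s\ind\{|x_s|>Ra_s\}\le\frac6R .
\]
With \eqref{eq:near} this gives $\limsup_t\sum_{s\in W_t}a_s\epsilon_s\le6/R$. As $R$ is arbitrary, \eqref{eq:iff} follows.
\end{proof}

The differential inclusion method needs only the chain rule \eqref{eq:chain} in place of N.2. For metrics as free as ours, the chain rule is not enough.

\begin{proposition}\label{prop:chain}
Theorem \ref{thm:main} becomes false if N.2 is replaced by the assumption that $D=\partial C$ is conservative, even without noise.
\end{proposition}
\begin{proof}
Let $a_t=1/t$ and $b_t=(-1)^{\lfloor\sqrt t\rfloor}$, and form $B_t$ from $b_t$ as in \eqref{eq:example}. The matrix changes only when $t+1$ is a square, so $\sum a_t\|B_{t+1}-B_t\|<\infty$ and N.7(b) holds.

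The partial sums of $b_t$ are $O(\sqrt t)$. Hence $x_t=\frac32\sum_{s\ge t}b_s/s$ is well defined and tends to $0$. The $x_t$ are distinct: a finite interval of positive integers has a unique member of largest $2$-adic valuation, so no signed sum of its reciprocals vanishes. We can therefore choose a continuous $\psi:\RR\setminus\{0\}\to[-2,2]$ with $\psi(x_t)=2b_t$ whenever $x_t\ne0$.

Let $C(x,y)=y+\int_0^x\psi$. Its subdifferential is $\{(\psi(x),1)\}$ for $x\ne0$ and $[-2,2]\times\{1\}$ for $x=0$, so there are no critical points. It is conservative, because an absolutely continuous function $x(s)$ has $x'(s)=0$ almost everywhere on its zero set. With $Y_t=(2b_t,1)\in\partial C(x_t,0)$ we get $B_tY_t=(\frac32b_t,0)$. Thus $w_t=(x_t,0)$ follows \eqref{eq:update} and converges to a point that is not critical.
\end{proof}

\subsection{Asymptotic Rates}
For smooth objectives \citet{Sun09} obtain the rate $O(1/t)$ from a gradient domination condition. Its non-smooth form is
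\begin{equation}\label{eq:pl}
C(w)-C(w^*)\le\Lambda\|g\|^2\qquad\text{for all $w$ and all }g\in\partial C(w).
\end{equation}
It holds for every strongly convex function. Without smoothness, the variation of the metric enters the rate.

Our Lyapunov function is a Moreau envelope, as in \citet{DavDru19} and, for monotone metrics, \citet{Ala21}. We choose its parameter proportional to the ratio of the gain to the increment of the metric. The cost of changing the metric is then absorbed by the descent term.

\begin{theorem}\label{thm:rate}
Let $C+\frac\nu2\|\cdot\|^2$ be convex for some $\nu\ge0$, let $C$ have a unique minimizer $w^*$, and let $0<\beta\le1$. Assume that
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item N.1 holds with $D=\partial C$, N.5 holds, and $\EE_t\|Y_t\|^2\le c_0(1+\|w_t-w^*\|^2)$;
\item inequality \eqref{eq:pl} holds;
\item $\|B_{t+1}-B_t\|\le c_0t^{-\beta}$, and $a_t=\tau/t$ with $\tau>\beta\Lambda/m$.
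\end{enumerate}
Then $\EE\|w_t-w^*\|^2\le ct^{-\beta}$ for all $t$. The constant $c$ depends only on the constants above and on $\EE\|w_1-w^*\|^2$, which is assumed finite.
\end{theorem}
\begin{proof}
Assume $C(w^*)=0$. We first recall why \eqref{eq:pl} implies quadratic growth. Fix $w$ and $0<k<1/(2\sqrt\Lambda)$. The function $u\mapsto\sqrt{C(u)}+k\|u-w\|$ attains its minimum. Away from $w^*$ every Clarke subgradient of $\sqrt C$ has norm greater than $k$, so the minimum is at $w^*$. Comparing with $u=w$ and letting $k$ increase gives
\begin{equation}\label{eq:qg}
\|w-w^*\|^2\le4\Lambda C(w).
\end{equation}

Let $\lambda_t=\theta t^{\beta-1}$, where $\theta>0$ and $\nu M\theta<1$. Define
\[
U_t=\min_u\Big\{C(u)+\frac1{2\lambda_t}(w_t-u)^TB_t^{-1}(w_t-u)\Big\}.
\]
The function being minimized is strongly convex. Its minimizer $\hat w_t$ satisfies $w_t-\hat w_t=\lambda_tB_tq_t$ with $q_t\in\partial C(\hat w_t)$. Put $S_t=q_t^TB_tq_t$, so that $U_t=C(\hat w_t)+\lambda_tS_t/2$. From \eqref{eq:pl} and \eqref{eq:qg},
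\begin{equation}\label{eq:compare}
U_t\le(\Lambda/m+\theta/2)S_t,\qquad\|w_t-w^*\|^2\le(8\Lambda+4M\theta)U_t .
\end{equation}
Weak convexity gives $(g_t-q_t)^T(w_t-\hat w_t)\ge-\nu\|w_t-\hat w_t\|^2$, and hence
\begin{equation}\label{eq:mono}
q_t^TB_tg_t\ge(1-\nu M\theta)S_t .
\end{equation}

We have $B_t\preceq(1+c_0t^{-\beta}/m)B_{t+1}$ and $\lambda_t/\lambda_{t+1}\le1+t^{-\beta}$. With $c_1=1+2c_0/m$ it follows that
\[
B_{t+1}^{-1}/\lambda_{t+1}\preceq(1+c_1t^{-\beta})B_t^{-1}/\lambda_t .
\]
Taking $u=\hat w_t$ in the definition of $U_{t+1}$ therefore yields
\[
U_{t+1}\le C(\hat w_t)+\frac{1+c_1t^{-\beta}}{2\lambda_t}(\lambda_tq_t-a_tY_t)^TB_t(\lambda_tq_t-a_tY_t).
\]
Expand the square, and use \eqref{eq:compare}, \eqref{eq:mono} and $\lambda_tt^{-\beta}=\theta/t$:
\[
\EE_tU_{t+1}\le U_t-\frac{\tau(1-\nu M\theta)-c_1\theta/2}{t}\,S_t+c_2t^{-1-\beta}(1+U_t).
\]
Since $\tau m/\Lambda>\beta$, we can fix $\theta$ so small that
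\[
\frac{\tau(1-\nu M\theta)-c_1\theta/2}{\Lambda/m+\theta/2}>\beta .
\]
By \eqref{eq:compare} there are then $\alpha>\beta$ and $t_0>\alpha$ such that
\[
\EE U_{t+1}\le(1-\alpha/t)\EE U_t+c_2t^{-1-\beta}\qquad(t\ge t_0).
\]
The earlier recursion and $U_1\le\|w_1-w^*\|^2/(2m\theta)$ bound $\EE U_t$ for $t\le t_0$. Because $(t+1)^{-\beta}\ge(1-\beta/t)t^{-\beta}$, induction gives $\EE U_t\le c_3t^{-\beta}$ for a sufficiently large $c_3\ge c_2/(\alpha-\beta)$. The claim follows from \eqref{eq:compare}.
\end{proof}

The problems \eqref{eq:example} with $\epsilon_t=t^{-\beta}$ and $\tau>\beta$ satisfy these assumptions with $\nu=0$, $\Lambda=1/2$ and $c_0=3$, for every $\kappa\in(0,1]$. The next theorem therefore shows that the order $t^{-\beta}$ cannot be improved over the class.

\begin{theorem}\label{thm:lower}
Let $a_t=\tau/t$ and $\epsilon_t=t^{-\beta}$ with $0<\beta\le1$. There is a $\theta\in(0,1]$, depending only on $\tau$, such that for every integer $T\ge4$ the process \eqref{eq:example} with $\kappa=\theta T^{-\beta/2}$ satisfies
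\[
\max_{T\le t\le2T}\EE\|w_t\|^2\ge\theta^4T^{-\beta}.
\]
\end{theorem}
\begin{proof}
Suppose not. Then $\EE\|w_t\|\le\theta\kappa$ for $T\le t\le2T$. Sums below run over $T\le t<2T$, so that $\tau\log2\le\sum a_t\le\tau$. The letter $c$ denotes positive constants that depend only on $\tau$.

Summing the recursion for $y_t$ in \eqref{eq:xy}, and summing \eqref{eq:pump}, we find
\begin{equation}\label{eq:l1}
\sum a_t\EE[b_t\sigma_t]\le c\theta,\qquad\sum\EE\Gamma_t\le c\kappa .
\end{equation}

Let $\ell=T^{\beta/2-1}$, so that $a_t\le\tau\ell$. The function $\psi(x)=(x^2+\ell^2)^{1/2}$ is convex and $1$-Lipschitz, and $\psi''(x)\ge1/(c\ell)$ for $|x|\le(1+\tau)\ell$. Expand $\psi(x_t-a_t\xi_t)$ by Taylor's formula when $|\xi_t|\le1$, and use convexity otherwise. This gives
\[
\EE_t\psi(x_{t+1})\ge\psi(x_t)+\frac{a_t^2}{c\ell}\ind\{|x_t|\le\ell\}-a_t(\kappa+|p_t|).
\]
Sum this inequality, using $\psi(x_{2T})-\psi(x_T)\le|x_{2T}|$ and $a_t\ge\tau/(2T)$:
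\begin{equation}\label{eq:l2}
\sum a_t\PP(|x_t|\le\ell)\le c\kappa\ell T=c\theta .
\end{equation}

For $t>T$, the definitions of $b_t$ and $\Gamma_{t-1}$ give
\[
1-b_t\sigma_t=(1-\epsilon_{t-1})(1-b_{t-1}\sigma_t)\le2\cdot\ind\{|x_t|\le\ell\}+\frac{\Gamma_{t-1}}{\epsilon_{t-1}\ell}.
\]
By \eqref{eq:l1}, \eqref{eq:l2} and $\kappa T^{\beta-1}/\ell=\theta$, it follows that $\sum a_t\EE[1-b_t\sigma_t]\le2\tau/T+c\theta$. Adding the first bound in \eqref{eq:l1} yields $\tau\log2\le\tau/2+c\theta$. This is false for small $\theta$.
\end{proof}

\section{Quasi-Newton Methods}\label{sec:qn}
Let $\hat B_t$ be any symmetric $\cF_t$-measurable matrices with spectrum in $[m,M]$. An example is the online BFGS estimate of \citet{Sch07} with its eigenvalues clipped. By Theorem \ref{thm:sharp}, such bounds alone do not guarantee convergence on a non-smooth risk. Either of two simple modifications does.

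\begin{corollary}
Assume N.1--N.4 and N.6 with non-increasing gains, and let $B_1=\hat B_1$. The conclusion of Theorem \ref{thm:main} holds if either
\begin{enumerate}
\item[(i)] $B_{t+1}=(1-\gamma_t)B_t+\gamma_t\hat B_{t+1}$ with $\gamma_t\in[0,1]$ and $\gamma_t\to0$; or
\item[(ii)] $B_{t+1}=\hat B_{t+1}$ at times $t=t_k$ with $t_{k+1}-t_k\to\infty$, and $B_{t+1}=B_t$ at all other times.
\end{enumerate}
\end{corollary}
\begin{proof}
N.5 holds in both cases. In case (i), $\|B_{t+1}-B_t\|\le M\gamma_t\to0$. In case (ii), for any $q$ the gaps eventually exceed $q$, and then $a_{t_k}\le q^{-1}\sum_{t_{k-1}<s\le t_k}a_s$. The sum in \eqref{eq:intro} is thus eventually at most $M(a_t+A_{W_t}/q)$. So N.7(b) holds.
\end{proof}

In case (ii) the metric may be replaced by an unrelated one at each refresh.

\section{Adaptive Scaling with Momentum}\label{sec:adaptive}
Since Lemma \ref{lem:descent} is deterministic, it also applies when the metric uses the current sample. Fix $\mu\in[0,1)$ and $\lambda>0$, start from $\bar Y_0=0$ and $H_0=0$, and consider
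\begin{align*}
\bar Y_t&=\mu\bar Y_{t-1}+(1-\mu)Y_t, & H_t&=(1-\gamma_t)H_{t-1}+\gamma_tY_tY_t^T,\\
B_t&=(H_t^{1/2}+\lambda I)^{-1}, & w_{t+1}&=w_t-a_tB_t\bar Y_t .
\end{align*}
We may also keep only the diagonal of $Y_tY_t^T$. This gives Adam \citep{KinBa15} without bias correction.

\begin{corollary}
Assume N.1--N.3 and N.6 with non-increasing gains, and $\|Y_t\|^2\le F(\|w_t\|)$ with $F$ as in N.4. If $\gamma_t\in[0,1]$ and $\gamma_t\to0$, then the conclusion of Theorem \ref{thm:main} holds.
\end{corollary}
\begin{proof}
On a bounded run $Y_t$, $\bar Y_t$ and $H_t$ are bounded. So N.5 holds with $M=1/\lambda$ and an $m$ that depends on the run, and $\|B_{t+1}-B_t\|\to0$ by uniform continuity. The update has the form required in Lemma \ref{lem:descent}, with
\[
e_t=B_{t-1}(Y_t-g_t)+(B_t-B_{t-1})(Y_t-g_t)-\frac\mu{1-\mu}B_t(\bar Y_t-\bar Y_{t-1}).
\]
The first term is negligible by Lemma \ref{lem:noise}, localized as before. The second tends to zero, so it is negligible. For the third, summation by parts bounds $Z_I$ by a constant times $h_I+\sum_{t\in I}a_t\|B_{t+1}-B_t\|$, so it is negligible by \eqref{eq:mesh}. The deterministic part of the proof of Theorem \ref{thm:main} now applies.
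\end{proof}

\citet{Xia24} prove such a statement for general conservative fields when both averaging weights are of the order of $a_t$. For tube pairs, no relation between $\gamma_t$ and $a_t$ is needed. See \citet{Liu26} for other recent work on Adam with non-smooth objectives.

\section{Conclusion}\label{sec:conclusion}
The smoothness assumption of variable metric stochastic approximation can be dropped for a class of objectives that includes convex risks and the losses of non-smooth networks. In return, the increments of the metric must vanish on average, and this requirement is exact already for one strongly convex function in the plane. Under gradient domination, increments of order $t^{-\beta}$ with $0<\beta\le1$ give a worst-case mean squared error of exactly that order. As in the fixed-metric theory cited above, our general theorem concerns the limit points of bounded runs. We have proved boundedness in the original smooth setting and for the convex risks \eqref{eq:risk} with a unique minimizer; for other objectives it has to be checked.

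\begin{thebibliography}{99}\small

\bibitem[Alacaoglu et~al.(2021)]{Ala21}
A.~Alacaoglu, Y.~Malitsky, and V.~Cevher. Convergence of adaptive algorithms for constrained weakly convex optimization. In \emph{NeurIPS}, 2021.

\bibitem[Bena\"im(1999)]{Ben99}
M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.

\bibitem[Bena\"im et~al.(2005)]{BHS05}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44, 2005.

\bibitem[Bolte and Pauwels(2021)]{BolPau21}
J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188, 2021.

\bibitem[Bonettini et~al.(2014)]{Bon14}
S.~Bonettini, A.~Benfenati, and V.~Ruggiero. Scaling techniques for $\epsilon$-subgradient projection methods. arXiv:1407.6133, 2014.

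\bibitem[Chzhen and Schechtman(2026)]{ChzSch26}
E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem[Combettes and V\~u(2013)]{ComVu13}
P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.}, 78, 2013.

\bibitem[Davis and Drusvyatskiy(2019)]{DavDru19}
D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.

\bibitem[Davis et~al.(2020)]{Dav20}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.

\bibitem[Ding and Toh(2024)]{DinToh24}
K.~Ding and K.-C. Toh. Stochastic Bregman subgradient methods for nonsmooth nonconvex optimization problems. arXiv:2404.17386, 2024.

\bibitem[Ding et~al.(2023)]{Din23}
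K.~Ding, N.~Xiao, and K.-C. Toh. Adam-family methods with decoupled weight decay in deep learning. arXiv:2310.08858, 2023.

\bibitem[Dorronsoro(1985)]{Dor85}
J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95, 1985.

\bibitem[van~den Dries(1998)]{Dri98}
L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Godichon-Baggioni and Tarrago(2023)]{GodTar23}
A.~Godichon-Baggioni and P.~Tarrago. Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370, 2023.

\bibitem[Jones(1990)]{Jon90}
P.~W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 102, 1990.

\bibitem[Kingma and Ba(2015)]{KinBa15}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Leluc and Portier(2020)]{LelPor20}
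R.~Leluc and F.~Portier. Asymptotic optimality of conditioned stochastic gradient descent. arXiv:2006.02745, 2020.

\bibitem[Liu(2026)]{Liu26}
Z.~Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

\bibitem[Mokhtari and Ribeiro(2014)]{MokRib14}
A.~Mokhtari and A.~Ribeiro. RES: Regularized stochastic BFGS algorithm. \emph{IEEE Trans. Signal Process.}, 62, 2014.

\bibitem[Mokhtari and Ribeiro(2015)]{MokRib15}
A.~Mokhtari and A.~Ribeiro. Global convergence of online limited memory BFGS. \emph{J. Mach. Learn. Res.}, 16, 2015.

\bibitem[Robbins and Siegmund(1971)]{RobSie71}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

\bibitem[Roberts and Rosenthal(2007)]{RobRos07}
G.~O. Roberts and J.~S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.}, 44, 2007.

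\bibitem[Schechtman(2024)]{Sch24}
S.~Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv preprint, 2024.

\bibitem[Schraudolph et~al.(2007)]{Sch07}
N.~N. Schraudolph, J.~Yu, and S.~G\"unter. A stochastic quasi-Newton method for online convex optimization. In \emph{AISTATS}, 2007.

\bibitem[Sunehag et~al.(2009)]{Sun09}
P.~Sunehag, J.~Trumpf, S.~V.~N. Vishwanathan, and N.~N. Schraudolph. Variable metric stochastic approximation theory. In \emph{AISTATS}, 2009. arXiv:0908.3529.

\bibitem[Xiao et~al.(2024)]{Xia24}
N.~Xiao, X.~Hu, X.~Liu, and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. \emph{J. Mach. Learn. Res.}, 25(48), 2024.

\end{thebibliography}
\end{document}
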